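# How much over-relaxation can gain: instance-wise bounds for OR-SAGA on least squares

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Necoara and Patrascu observed that over-relaxation speeds up Point-SAGA in practice, although their rate is best without it. We quantify the gain on overdetermined, full-rank least squares problems with $N$ unit-norm rows, $n$ unknowns and condition number $\kappa$. On every such problem, the mean-square time constant of Point-SAGA is at least $\frac12\sqrt{N\kappa}$. That of OR-SAGA, for any constant parameters, is at least $\max\{N/2,T_d/5\}$, where $T_d^2=\kappa\,d(T_d)$ and $d\le n$ is the effective dimension. The second bound is attained up to a constant when the largest ridge leverage score is comparable to the mean one. We give examples where over-relaxation gains a factor of order $\sqrt{N/n}$, and examples with strongly convex components where it gains a factor of order $\sqrt N$. For nonquadratic losses with a fixed curvature ratio, we prove global linear convergence with time constant $\mathcal O(N+N^{2/3}\kappa^{1/3}+\sqrt{m_\infty\kappa})$, where $m_\infty/N$ is the largest leverage score.**

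## I. Introduction

Fitting a linear predictor to data leads to the finite sum
$$\min_{x\in\mathbb R^n} f(x)=\frac1N\sum_{i=1}^N f_i(x),\qquad f_i(x)=\varphi_i(a_i^Tx),\tag{1}$$
often with many more samples than unknowns. We have two cases in mind.

1. *Least squares.* Each $\varphi_i$ is a quadratic, as in parameter estimation or in the solution of an inconsistent linear system.

2. *Losses of bounded curvature.* Each $\varphi_i$ is smooth and strongly convex, as in asymmetric least squares.

In both cases the proximal operator of $f_i$ reduces to a scalar equation. Point-SAGA [4] evaluates one such operator per iteration. For $\sigma$-strongly convex and $L$-smooth components it needs $\mathcal O((N+\sqrt{NL/\sigma})\log(1/\epsilon))$ iterations. The constants were improved in [3], and the order is optimal for worst-case problems of high dimension [12].

Necoara and Patrascu [10] interpreted Point-SAGA as a stochastic ADMM and introduced a relaxation parameter $\alpha$. Their method, OR-SAGA, reduces to Point-SAGA at $\alpha=1/N$, which also corresponds to the multiplier step of the randomized ADMM in [6]. Their experiments favor $\alpha>1/N$, while their theorem is strongest at $\alpha=1/N$. A related weight for gradient methods is studied in [8].

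Other algorithms are known to benefit from $n\ll N$. Agarwal et al. [1] reach $N+\sqrt{n\kappa}$ up to logarithmic factors by nesting leverage score sampling, preconditioning and an accelerated solver. They also treat losses of bounded curvature. For streaming data, accelerated stochastic gradient methods scale their momentum by a statistical condition number [7], [11], [2]. The role of an effective dimension in this scaling appears in [5]. Stability conditions and lower bounds for streaming momentum methods are given in [13], [9]. These works suggest the form of our bounds, but they do not cover the gradient table of OR-SAGA.

Here we determine how far the parameter $\alpha$ can improve the rate on a given problem. Our main result is a lower bound for every least squares instance satisfying Assumption 1.1 below, valid for all constant parameters. It requires no distributional model, and it is attained up to a constant when the leverage scores are balanced. The resulting rate can be polynomially better than that of optimally tuned Point-SAGA, and for decaying spectra also better than $N+\sqrt{n\kappa}$. We then show that a polynomial gain persists for nonquadratic losses. All our lower bounds concern the OR-SAGA family, not arbitrary algorithms.

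### A. Problem formulation

*Assumption 1.1:* The matrix $A$ with rows $a_i^T$ has rank $n<N$, and $\|a_i\|=1$ for all $i$.

*Assumption 1.2:* Each $\varphi_i$ is $L$-smooth and $(L/M)$-strongly convex, for some $M\ge1$.

Least squares is the case $M=1$. Nonzero rows of unequal length can be normalized at the price of a larger $M$.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\Sigma=A^TA/N$, which sum to one, and put $\kappa=1/\lambda_n$. For least squares, $\kappa$ is $L$ divided by the strong convexity constant of $f$. For $t>0$ define
$$d(t)=\frac1N\sum_{i=1}^N a_i^T(\Sigma+I/t)^{-1}a_i=\sum_{j=1}^n\frac{t\lambda_j}{1+t\lambda_j},\qquad m(t)=\max_i\,a_i^T(\Sigma+I/t)^{-1}a_i .$$
Thus $d/N$ and $m/N$ are the mean and the largest ridge leverage score. We have $d\le n$ and $d\le m\le m_\infty\le N$, where $m_\infty=\max_i a_i^T\Sigma^{-1}a_i\ge n$. Since $d(t)/t$ and $m(t)/t$ decrease, the equations
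$$T_d^2=\kappa\,d(T_d),\qquad T_m^2=\kappa\,m(T_m)$$
have unique positive solutions. Moreover $T_m\le\sqrt{m_\infty\kappa}$, and $m\le\chi d$ implies $T_m\le\chi T_d$.

## II. OR-SAGA is a system of damped oscillators

For differentiable components, the method of [10] reads as follows.

> **Algorithm OR-SAGA** $(x^0,u^0,\rho>0,\alpha>0)$. For $k\ge0$:
> 1. Draw $i$ uniformly from $\{1,\dots,N\}$, independently of the past.
> 2. Set $x^{k+1}=\operatorname{prox}_{\rho f_i}\big(x^k+\rho u_i^k-\rho\alpha\sum_l u_l^k\big)$.
> 3. Set $u_i^{k+1}=\nabla f_i(x^{k+1})$ and keep the other $u_l$.

We take each $u_i^0$ to be a multiple of $a_i$, for instance zero or a gradient of $f_i$. Translate the minimizer to the origin and let $u_i^*=\nabla f_i(0)$. Define $v\in\mathbb R^N$ by $\rho(u_i-u_i^*)=v_ia_i$, and put
$$t=N\rho L,\qquad \bar t=(1+\alpha/2)\,t .$$
We write $+$ for the next iterate and $\Delta V=V^+-V$. In one-step formulas, $\mathbb E$ is conditional on the past.

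Let $N\psi_i$ be the inverse of $s\mapsto\rho(\varphi_i'(s)-\varphi_i'(0))$. Then $\psi_i(0)=0$, and the difference quotients of $\psi_i$ lie in $[1/t,M/t]$. Since $\sum_i u_i^*=0$, one iteration is
$$z=x-\alpha A^Tv,\qquad x^+=z-A^T\delta,\qquad v^+=v+\delta,\tag{2}$$
where $\delta$ is supported on the sampled index and $a_i^Tx^+=N\psi_i(v_i^+)$. With $\bar\delta=\mathbb E\delta$ and $\psi$ acting componentwise, this says
$$\delta=N\bar\delta_ie_i,\qquad \bar\delta=Az/N-\psi(v+N\bar\delta).\tag{3}$$
In particular, for every matrix $G$,
$$\mathbb E\langle\delta,G\delta\rangle=\sum_i NG_{ii}\,\bar\delta_i^2 .\tag{4}$$

For least squares, $\psi(v)=v/t$. Set
$$\gamma=\frac1{N+t},\qquad p=t\gamma,\qquad H=\frac pNAA^T,\qquad y=\frac pNAx-\gamma v .$$
Then (2) and (3) become
$$\bar\delta=\eta:=y-\alpha Hv,\qquad y^+=\eta-(H+\gamma I)\delta,\qquad v^+=v+\delta .$$
In an orthonormal eigenbasis of $H$, each pair $(y,s)$ of coordinates of $(y,v)$ obeys
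$$\eta=y-\beta s,\qquad y^+=\eta-q\delta,\qquad s^+=s+\delta,\qquad \mathbb E\delta=\eta .\tag{5}$$
We call such a pair a *mode*. For $j\le n$ the damping is $q_j=p\lambda_j+\gamma$ and the stiffness is $\beta_j=\alpha p\lambda_j$. The other $N-n$ modes have $q_j=\gamma$, $\beta_j=0$ and $y=-q_js$, and we call them *null*.

*Lemma 2.1:* Consider (5) with $q>0$ and $\beta\ge0$. Put
$$c=\frac{\beta}{2q+\beta},\qquad Q=\frac{y^2-\beta ys+\beta(1-q/2)s^2}{2q+\beta},\qquad W=\frac{(y+qs)^2+\beta s^2}{2q+\beta}.$$
Then
$$\mathbb E\Delta Q=-\eta^2+(q/2+c)\,\mathbb E\delta^2,\qquad \mathbb E\Delta W=-\beta s^2+c\,\mathbb E\delta^2 .\tag{6}$$
The form $Q$ is positive definite if $0<\beta<4-2q$. If $0<\beta\le\min\{q,1\}$, then
$$Q+W\le(2/q+4q/\beta)(\eta^2+\beta s^2).\tag{7}$$
If $\beta=0$ and $y=-qs$, then $W=0$ and $Q=qs^2/2=\eta^2/(2q)$.

*Proof:* The identity for $W$ follows from $y^++qs^+=y+qs-\beta s$ and $\mathbb E\Delta(s^2)=2s\eta+\mathbb E\delta^2$. The difference $W-Q=ys+qs^2/2$ has expected increment $\eta^2-\beta s^2-\frac q2\mathbb E\delta^2$, which gives the identity for $Q$. Definiteness follows from the discriminant.

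For (7), substitute $y=\eta+\beta s$. The numerator of $Q$ is at most $\frac32(\eta^2+\beta s^2)$, and that of $W$ is at most $2\eta^2+\beta s^2+8q^2s^2$. The last claim follows by substitution. ■

## III. Lower and upper bounds for OR-SAGA

### A. Least squares

Let $M=1$. The iteration is then linear in $\omega=(x,v)$. Define
$$r=\lim_{k\to\infty}\Big(\sup_{\|\omega^0\|\le1}\mathbb E\|\omega^k\|^2\Big)^{1/k},\qquad T(\rho,\alpha)=\frac1{1-r},$$
with $T=\infty$ if $r\ge1$. The *time constant* $T$ measures the asymptotic number of iterations per constant-factor reduction of the mean-square error. Whenever $T>N$, the error in $x$ alone has the same rate $r$, because
$$\mathbb E\|v^+\|^2\le(1-1/N)\|v\|^2+(\rho L)^2\,\mathbb E\|x^+\|^2 .$$

The noise-free version of (5), with $\delta=\eta$, has characteristic polynomial
$$\pi(\zeta)=(\zeta-1)^2+q(\zeta-1)+\beta\zeta .\tag{8}$$
For $\beta>0$, its roots lie in the open unit disk exactly when $(q,\beta)$ belongs to the convex set
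$$\mathcal S=\{q>0,\ \beta\ge0,\ 2q+\beta<4\}.$$
For every pair in $\mathcal S$, including those with $\beta=0$, the noise-free trajectory starting from $(y,s)=(-q,1)$ decays geometrically. We call it the *impulse response*.

*Lemma 3.1:* Take the impulse responses of $(q,\beta),(q',\beta')\in\mathcal S$, and let $J=1+\sum_{k\ge0}\eta_k\eta_k'$. If the two pairs coincide, then $1-1/J=q/2+c$. If they coincide or $\beta>0$, then $J>0$.

*Proof:* Suppose the pairs coincide, so that $J\ge1$. Initially $Q=q/2+c$. Summing (6) gives $q/2+c=(1-q/2-c)(J-1)$, which is the first claim.

Now let $\beta>0$, so that $\Theta=q\beta'+q'\beta>0$. Put $P=\sum s_ks_k'$, $U=\sum\eta_ks_k'$ and $U'=\sum s_k\eta_k'$. The variable $w=y+qs$ starts at zero and satisfies $w=\eta+(q+\beta)s$ and $w^+=\eta+qs$. Telescoping the products $ss'$, $ws'$, $sw'$ and $ww'$ gives
$$\begin{gathered}J=-U-U',\qquad J-1+qU'=\beta P,\\ J-1+q'U=\beta'P,\qquad \beta'U+\beta U'=-(\Theta+\beta\beta')P .\end{gathered}$$
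The last three equations yield
$$\Theta U'=[\beta'(\beta-\beta')-q'(\Theta+\beta\beta')]P$$
and the symmetric formula for $U$. Hence
$$\Theta J=\big[(\beta-\beta')^2+(q+q')(\Theta+\beta\beta')\big]P,$$
so it suffices to show that $P>0$.

Inserting these formulas into $J+qU'-\beta P=1$ gives $DP=1$, where $D$ is a continuous function of $(q',\beta')\in\mathcal S$. Thus $D$ has no zero on the connected set $\mathcal S$. It is positive at $(q',\beta')=(q,\beta)$, where $P=\sum s_k^2$. Therefore $P>0$ throughout. ■

The next result confines the stability region between two explicit conditions, which coincide when $m=d$.

*Theorem 3.2:* Let Assumptions 1.1 and 1.2 hold with $M=1$. Then
$$\alpha\,m(\bar t)<1+\alpha/2\quad\Longrightarrow\quad T(\rho,\alpha)<\infty\quad\Longrightarrow\quad\alpha\,d(\bar t)<1+\alpha/2 .$$

*Proof:* The matrix $C=\alpha H((2+\alpha)H+2\gamma I)^{-1}$ has eigenvalues $c_j$. Since the rows of $A$ have unit norm and $p+N\gamma=1$,
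$$N(H+\gamma I)_{ii}=1,\qquad NC_{ii}=\frac{\alpha}{2+\alpha}\,a_i^T(\Sigma+I/\bar t\,)^{-1}a_i .\tag{9}$$

*Sufficiency.* Suppose that $\Lambda:=\alpha m(\bar t)/(2+\alpha)<1/2$. Taking traces in (9) gives $q_j\le1$ and $c_j\le\Lambda$. Hence $\beta_j<2q_j\le4-2q_j$, and $V_\varepsilon=\sum_j(Q_j+\varepsilon W_j)$ is positive definite in $\omega$ for every $\varepsilon>0$. By (4), (6) and (9),
$$\mathbb E\Delta V_\varepsilon\le-\big(\tfrac12-(1+\varepsilon)\Lambda\big)\|\eta\|^2-\varepsilon\alpha\langle v,Hv\rangle .\tag{10}$$
For small $\varepsilon>0$ the right side is negative definite in $\omega$, so $r<1$.

*Necessity.* Suppose that $r<1$. We vary the noise intensity from zero to its true value and follow a self-adjoint operator along the way. Write
$$\omega^+=F\omega+G(\delta-\eta),\qquad \eta=K\omega,\qquad G\xi=(-A^T\xi,\xi).$$
The conditional covariance of $\delta$ is $\mathcal C(\eta\eta^T)$, where $\mathcal C(Y)=N\operatorname{diag}Y-Y$ and $\operatorname{diag}$ keeps the diagonal in the standard basis. For $0\le\tau\le1$ let
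$$\mathcal T_\tau(X)=FXF^T+\tau\,G\,\mathcal C(KXK^T)\,G^T .$$
Both terms preserve the positive semidefinite cone, and $\mathcal T_1$ propagates the second moment of $\omega$. Thus $0\preceq\mathcal T_\tau^kX\preceq\mathcal T_1^kX\to0$ for $X\succeq0$. It follows that no $\mathcal T_\tau$ has a nonzero symmetric fixed point. The case $\tau=0$ shows that $F$ is stable, so all modes lie in $\mathcal S$.

On symmetric $N\times N$ matrices define
$$\mathcal J(Y)=Y+\sum_{k\ge0}(KF^kG)\,Y\,(KF^kG)^T .$$
In the eigenbasis of $H$, the matrices $KF^kG$ are diagonal and contain the impulse responses. In that basis, $\mathcal J$ therefore multiplies entry $(j,l)$ by the number $J_{jl}$ of Lemma 3.1. All these numbers are positive, since any two null modes have equal parameters. Hence $\mathcal J_\tau=(1-\tau)\mathrm{Id}+\tau\mathcal J$ is self-adjoint and positive definite for the trace inner product.

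On diagonal matrices define
$$\mathcal K_\tau(Z)=N\operatorname{diag}(Z-\mathcal J_\tau^{-1}Z).$$
This operator is self-adjoint, depends continuously on $\tau$, and vanishes at $\tau=0$. We claim that it never has eigenvalue one. Suppose $\mathcal K_\tau Z=Z$, and put
$$Y=\mathcal J_\tau^{-1}Z,\qquad X=\sum_{k\ge0}F^kGYG^T(F^k)^T .$$
Then $\tau KXK^T=Z-Y$, and so
$$\tau\,\mathcal C(KXK^T)=N\operatorname{diag}(Z-Y)-(Z-Y)=Y .$$
Therefore $\mathcal T_\tau X=X$. This forces $X=0$, then $Y=0$, and finally $Z=0$, as claimed.

By continuity, all eigenvalues of $\mathcal K_1$ are smaller than one. Testing with $Z=I$ and using Lemma 3.1 and (9), we obtain
$$1>\sum_{j=1}^N\Big(1-\frac1{J_{jj}}\Big)=\sum_{j=1}^N\Big(\frac{q_j}2+c_j\Big)=\frac12+\frac{\alpha\,d(\bar t)}{2+\alpha}.\qquad■$$

We can now state the main result.

*Theorem 3.3:* Let Assumptions 1.1 and 1.2 hold with $M=1$, and write $T=T(\rho,\alpha)$.

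(i) For all $\rho,\alpha>0$,
$$T\ge\max\Big\{\frac{N+t}2,\ \frac{\kappa}{4\alpha t},\ \frac12\sqrt{\frac\kappa\alpha}\Big\}.$$
In particular, Point-SAGA has $T\ge\frac12\sqrt{N\kappa}$ for every $\rho$.

(ii) If $\alpha\,m(t)\le1/4$, then
$$T\le8(N+t)+\frac{16}\alpha\Big(1+\frac\kappa t\Big).$$

(iii) The best time constant of OR-SAGA satisfies
$$\max\{N/2,\ T_d/5\}\ \le\ \inf_{\rho,\alpha>0}T(\rho,\alpha)\ \le\ 72\,(N+T_m).$$
The upper bound holds for $\rho=T_m/(NL)$ and $\alpha=1/(4m(T_m))$.

*Proof:* (i) Assume $T<\infty$. By Jensen's inequality, every eigenvalue $\zeta$ of the mean iteration matrix has $|\zeta|^2\le r$. Hence $|1-\zeta|\ge1/(2T)$. A null mode has eigenvalue $1-\gamma$, which gives the first bound. For mode $n$, the roots $\zeta_1,\zeta_2$ of (8) satisfy
$$\frac{\kappa}{\alpha t}=\frac{\gamma}{\beta_n}\le\frac{\pi'(1)}{\pi(1)}=\frac1{1-\zeta_1}+\frac1{1-\zeta_2}\le4T$$
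and
$$\frac\alpha\kappa\ge\beta_n=(1-\zeta_1)(1-\zeta_2)\ge\frac1{4T^2}.$$

(ii) Since $m(t)/t$ decreases, $\Lambda\le\alpha m(t)/2\le1/8$. Inequality (10) with $\varepsilon=1$ gives
$$\mathbb E\Delta V_1\le-\tfrac14\big(\|\eta\|^2+\alpha\langle v,Hv\rangle\big).$$
Also $c_j\le1/8$ implies $\beta_j\le q_j\le1$. We have $1/q_j\le N+t$ for all $j$, and $q_j/\beta_j\le(1+\kappa/t)/\alpha$ for $j\le n$. Lemma 2.1 then gives
$$V_1\le\Big(2(N+t)+\frac4\alpha\Big(1+\frac\kappa t\Big)\Big)\big(\|\eta\|^2+\alpha\langle v,Hv\rangle\big).$$
The two inequalities prove the claim.

(iii) The upper bound follows from (ii) and $m\le N$. For the lower bound, let $T<\infty$. Theorem 3.2 gives
$$\alpha t<\bar t/d(\bar t).\tag{11}$$
We claim that $\bar t\le5T$. If $\alpha\le3$, then $\bar t\le5t/2\le5T$ by (i). If $\alpha>3$, then
$$\frac{\bar t}{1+\bar t}\le d(\bar t)<\frac1\alpha+\frac12<\frac56,$$
so $\bar t<5\le5T$. Now (i), (11) and the monotonicity of $d(t)/t$ give
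$$T\ge\frac{\kappa\,d(\bar t)}{4\bar t}\ge\frac{\kappa\,d(5T)}{20T}.$$
Thus $(5T)^2\ge\kappa\,d(5T)$, which means $5T\ge T_d$. The bound $T\ge N/2$ is part of (i). ■

### B. Nonquadratic losses

For $M>1$ the modes no longer separate, even in the mean. We split the trajectory into a linear part that receives all the sampling noise and a nonlinear part whose increments are predictable.

*Theorem 3.4:* There are absolute constants $\varepsilon_0,\varepsilon_1>0$ with the following property. Let Assumptions 1.1 and 1.2 hold, and choose
$$0<\alpha\le\frac{\varepsilon_0}{M^2m_\infty},\qquad t=N\rho L=\frac{M^3}{\varepsilon_0}\Big(\alpha N^2+\frac1\alpha\Big)+\sqrt{\frac{M\kappa}\alpha}.$$
Then there is a constant $R=R(A,M,\alpha)$ such that, from every initial state $\omega^0=(x^0,v^0)$,
$$\mathbb E\|\omega^k\|^2\le R\,(1-\varepsilon_1/t)^k\,\|\omega^0\|^2 .$$

*Proof:* In this proof we redefine $\gamma=1/t$ and $H=AA^T/N$. Note that $\|H\|\le1$. The subscripts $\parallel$ and $\perp$ denote components in the range of $A$ and in its orthogonal complement.

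Let $\varepsilon>0$ be a small absolute constant, and set $\varepsilon_0=\varepsilon^4$ and $\nu=\varepsilon^2/(MN)$. The symbol $\lesssim$ hides absolute constants that do not depend on $\varepsilon$. The choice of parameters implies
$$\begin{gathered}\alpha M^2m_\infty\le\varepsilon^4,\qquad M\gamma\le\varepsilon^4\alpha,\qquad\gamma\le\nu,\\ \alpha\gamma M^3N^2\le\varepsilon^4,\qquad M\gamma^2\kappa\le\alpha .\end{gathered}\tag{12}$$

*Step 1: the splitting.* Let $\Gamma v=\gamma v_\parallel+\nu v_\perp$. Write $\omega=\omega'+\omega''$, with $\omega'=0$ initially. Each part follows (2), with respective increments
$$\delta'=\eta'+\delta-\bar\delta,\qquad\delta''=\bar\delta-\eta',\qquad\text{where }\eta'=Az'/N-\Gamma v' .$$
Then $\mathbb E\delta'=\eta'$, and $\delta''$ is known before the index is drawn.

Put $\eta''=Az''/N-\psi(v'')$ and $g=\delta''-\eta''$. By (3), $g=\Gamma v'+\psi(v'')-\psi(v+N\bar\delta)$. Therefore
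$$g=\nu v'_\perp+g_1,\qquad\|g_1\|\le2M\gamma\|v'\|+M\gamma N\|\bar\delta\|,\qquad Hg=Hg_1 .\tag{13}$$

*Step 2: the linear part.* With $y'=Ax'/N-\Gamma v'$, the modes of $(y',v')$ obey (5). Their parameters $(q_j,\beta_j)$ are $(\lambda_j+\gamma,\alpha\lambda_j)$ for $j\le n$ and $(\nu,0)$ for $j>n$. Choose the weights
$$\mu_j=1+\frac{M^2\gamma}{\varepsilon\lambda_j}\quad(j\le n),\qquad\mu_j=\frac M\varepsilon\quad(j>n).$$
In the modal coordinates of this part, define
$$V'=\sum_j\mu_j(Q_j+W_j),\qquad D'=\sum_j\mu_j(\eta_j^2+\beta_js_j^2).$$
By Lemma 2.1 and (12), $V'$ is positive definite in $\omega'$ and $V'\lesssim D'/\gamma$. The weights ensure that
$$D'\ge\|\eta'\|^2,\qquad\varepsilon D'\ge M\nu^2\|v'_\perp\|^2+\alpha\gamma M^2\|v'_\parallel\|^2 .\tag{14}$$

By (6), $\mathbb E\Delta V'=-D'+\mathbb E\langle\delta',G\delta'\rangle$, where $G$ has eigenvalues $\mu_j(q_j/2+2c_j)$ in the eigenbasis of $H$. For $j\le n$, (12) gives $(\mu_j-1)q_j\le2M^2\alpha/\varepsilon$, and also $2\mu_jc_j\le M^2\alpha/\varepsilon$. Let $\Pi$ be the orthogonal projector onto the range of $A$, so that $N\Pi_{ii}\le m_\infty$. Then
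$$G\preceq\frac H2+\frac{\varepsilon}{2N}I+\frac{2M^2\alpha}{\varepsilon}\Pi,\qquad\text{so}\qquad NG_{ii}\le\frac12+3\varepsilon .$$
In particular $\|G\|\le\operatorname{tr}G\le1$. Since $\delta'=\delta-\delta''$ and $\bar\delta=\eta'+\delta''$, identity (4) and the triangle inequality give
$$\big(\mathbb E\langle\delta',G\delta'\rangle\big)^{1/2}\le\big(\tfrac12+3\varepsilon\big)^{1/2}\|\eta'\|+2\|\delta''\| .$$
For small $\varepsilon$, Young's inequality yields an absolute constant $K_1\ge1$ such that
$$\mathbb E\Delta V'\le-D'/4+K_1\|\delta''\|^2 .\tag{15}$$

*Step 3: the nonlinear part.* Within this step we omit the double primes on $x,v,\eta,\delta$, and write $\|v\|_H^2=\langle v,Hv\rangle$. Put $y=Ax/N-\psi(v)$. There is a diagonal matrix $\Psi$ with $\gamma I\preceq\Psi\preceq M\gamma I$ and $\psi(v+\delta)-\psi(v)=\Psi\delta$. With $B=H+\Psi$ we have
$$\eta=y-\alpha Hv,\qquad\delta=\eta+g,\qquad y^+=\eta-B\delta .$$
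Consider the three energies
$$\begin{gathered}E_1=\|y\|^2+\alpha\|v\|_H^2,\qquad E_2=\|y+Hv\|^2+\alpha\|v\|_H^2,\\ E_3=\langle Ax/N,v\rangle+\tfrac12\|v\|_H^2-\sum_i\int_0^{v_i}\psi_i .\end{gathered}$$
Expanding, and using the monotonicity of $\psi_i$ for $E_3$, gives
$$\begin{aligned}\Delta E_1&=-2\langle\eta,B\delta\rangle+\|B\delta\|^2+\alpha\|\delta\|_H^2-\alpha^2\|Hv\|^2+2\alpha\langle g_1,Hv\rangle,\\ \Delta E_2&=-2\langle\eta+Hv,\Psi\delta\rangle+\|\Psi\delta\|^2+\alpha\|\delta\|_H^2-(2\alpha+\alpha^2)\|Hv\|^2+2\alpha\langle g_1,Hv\rangle,\\ \Delta E_3&\le\langle\eta,\delta\rangle-\alpha\|v\|_H^2 .\end{aligned}$$
By (12), $\|B\|+\alpha\le5/4$ and $(1+2/\alpha)M\gamma\le1/2$. Substituting $\eta=\delta-g$ and applying Young's inequality, we get
$$\begin{aligned}\Delta E_1&\le-\tfrac12\|\delta\|_H^2+5\|g_1\|^2+4M\gamma\|g\|^2,\\ \Delta E_2&\le-\gamma\|\delta\|^2-\alpha\|Hv\|^2+\alpha\|\delta\|_H^2+2\alpha\|g_1\|^2+2M\gamma\|g\|^2,\\ \Delta E_3&\le\tfrac32\|\delta\|^2+\tfrac12\|g\|^2-\alpha\|v\|_H^2 .\end{aligned}$$
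Define
$$V''=\frac{E_2+2\alpha E_1}{\gamma}+\frac{E_3}2,\qquad D''=\|\delta\|^2+\|\eta\|^2+\alpha\|v\|_H^2+\frac\alpha\gamma\|Hv\|^2 .$$
The terms in $\|\delta\|_H^2$ cancel. Since $\|\eta\|^2\le2\|\delta\|^2+2\|g\|^2$, we obtain
$$\Delta V''+\frac{D''}{12}\lesssim\frac\alpha\gamma\|g_1\|^2+M\|g\|^2 .\tag{16}$$

Next we bound $V''$ on both sides. Let $P=\langle v,\psi(v)\rangle$. The slope bounds on $\psi_i$ give $\gamma\|v\|^2\le P$, $\|\psi(v)\|^2\le M\gamma P$, and
$$\tfrac\gamma2\|v\|^2\le E_3-\langle y,v\rangle-\tfrac12\|v\|_H^2\le P .$$
The left inequality, Young's inequality and $\gamma\le\alpha$ imply
$$V''\ge\frac{\|y+Hv\|^2}{2\gamma}+\frac\gamma8\|v\|^2 .$$
Since $A$ is injective and $\psi$ is Lipschitz, $V''$ lies between two positive multiples of $\|\omega''\|^2$.

For the upper bound, observe that $\psi(v)_\perp=-\eta_\perp$. Hence
$$P\le\|\eta\|\|v\|+\|v_\parallel\|\|\psi(v)\|\le\sqrt P\,\Big(\frac{\|\eta\|}{\sqrt\gamma}+\sqrt{M\gamma\kappa}\,\|v\|_H\Big).$$
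By (12), $P\le2D''/\gamma$. We also have $E_1,E_2\lesssim D''$, $\|v\|_H^2\le D''/\gamma$ and $\langle y,v\rangle\le\|y\|^2/\gamma+P$. Therefore $V''\lesssim D''/\gamma$.

*Step 4: combining the parts.* By (12) and (13), the right side of (16) is
$$\lesssim M\nu^2\|v'_\perp\|^2+\alpha\gamma M^2\|v'\|^2+\alpha\gamma M^2N^2\|\bar\delta\|^2 .$$
Now (12) gives $\alpha\gamma M^2\le M\nu^2$ and $\alpha\gamma M^2N^2\le\varepsilon$, while $\|\bar\delta\|^2\le2(D'+D'')$. Together with (14), this yields an absolute constant $K_2$ such that
$$\Delta V''\le-D''/12+K_2\,\varepsilon\,(D'+D'').$$
Put $V=V'+24K_1V''$ and take $\varepsilon$ small enough that $24K_1K_2\varepsilon\le1/8$. Then (15) gives $\mathbb E\Delta V\le-(D'+D'')/8$. Since $V\lesssim(D'+D'')/\gamma$, we obtain $\mathbb EV^+\le(1-\varepsilon_1\gamma)V$. Finally, $V$ dominates a multiple of $\|\omega\|^2$ and is initially at most a multiple of $\|\omega^0\|^2$. ■

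For fixed $M$, take
$$\alpha=\min\Big\{\frac{\varepsilon_0}{M^2m_\infty},\ \max\Big\{\frac1N,\frac{\kappa^{1/3}}{N^{4/3}}\Big\}\Big\}.$$
Theorem 3.4 then gives the time constant
$$\mathcal O\big(N+N^{2/3}\kappa^{1/3}+\sqrt{m_\infty\kappa}\big).$$
This is of smaller order than $\sqrt{N\kappa}$ whenever $m_\infty\ll N\ll\kappa$. No such guarantee holds for Point-SAGA, by Theorem 3.3(i), because the class contains least squares. We do not know whether the middle term is necessary for $M>1$.

## IV. Examples

**1. Designs with any prescribed spectrum.** Let $N>n$ be a power of two. Take $n$ columns of an $N\times N$ Hadamard matrix and multiply column $j$ by $\sqrt{\lambda_j}$. The rows have unit norm, $\Sigma=\operatorname{diag}(\lambda_j)$, and $m=d$. Theorem 3.2 then gives the exact stability region, and Theorem 3.3 gives $\inf T=\Theta(N+T_d)$. So the lower bound is tight, up to an absolute constant, for every spectrum.

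Suppose first that $n\ge2$, $\lambda_1=\dots=\lambda_{n-1}$, $N\ge4n$ and $\kappa\ge N^2/n$. Then $T_d=\Theta(\sqrt{n\kappa})$. By Theorem 3.3(i) and (ii), optimally tuned Point-SAGA has $T=\Theta(\sqrt{N\kappa})$.

Suppose next that $\lambda_j\propto j^{-2}$ and $N=\Theta(n^{4/3})$. Then $\kappa=\Theta(n^2)$ and $d(t)=\Theta(\sqrt t)$ for $1\le t\le n^2$, so $T_d=\Theta(n^{4/3})$. This is also below $\sqrt{n\kappa}=\Theta(n^{3/2})$.

**2. Strongly convex components.** Let $N\ge2$, and let the $f_i$ be quadratics with arbitrary linear terms and a common Hessian with extreme eigenvalues $0<\sigma\le L$. These problems satisfy the assumptions of [10]. Along each eigenvector, OR-SAGA acts on an instance of Section III-A with $n=\kappa=1$. The overall time constant is the largest of the scalar ones.

With $\alpha=1/4$ and $\rho=1/(N\sqrt{\sigma L})$, Theorem 3.3(ii) gives
$$T\le72\big(N+\sqrt{L/\sigma}\big).$$
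With $\alpha=1/N$ and any $\rho$, part (i) gives
$$T\ge\max\Big\{\frac{N\rho L}2,\ \frac1{4\rho\sigma}\Big\}\ge\sqrt{\frac{NL}{8\sigma}},$$
and for $L/\sigma\ge N$ this order is attained [4]. Finally, for arbitrary parameters with $T<\infty$, inequality (11) at the eigenvalue $L$ gives $\alpha N\rho L<1+\bar t\le6T$. Part (i) at the eigenvalue $\sigma$ then gives $T^2\ge L/(24\sigma)$.

The table lists the exact orders of the optimally tuned time constants.

| Problem | Point-SAGA | OR-SAGA | Gain |
|---|---|---|---|
| One small eigenvalue, $N\ge4n$, $\kappa\ge N^2/n$ | $\sqrt{N\kappa}$ | $\sqrt{n\kappa}$ | $\sqrt{N/n}$ |
| $\lambda_j\propto j^{-2}$, $N=\Theta(n^{4/3})$, $n\to\infty$ | $n^{5/3}$ | $n^{4/3}$ | $n^{1/3}$ |
| Common Hessian, $L/\sigma\ge N^2$ | $\sqrt{NL/\sigma}$ | $\sqrt{L/\sigma}$ | $\sqrt N$ |
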